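\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Canonical Forms, Frames, and Walls: Characterizations and Obstructions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
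\maketitle

\begin{abstract}
A learning model can be made invariant to a symmetry group by evaluating it on a canonical form of its input, or by averaging it over a finite list of such forms, called a frame. Both operations can turn a continuous model into a discontinuous one. Whether this is avoidable has so far been decided one family of actions at a time.

We decide it for every linear action of a compact group. A continuous canonicalization exists if and only if every non-principal orbit lies on the boundary of the orbit space, and in that case a Lipschitz one exists too. A continuity-preserving finite frame exists if and only if every orbit of less than maximal dimension lies on that boundary. In particular, we prove the conjecture of Dym, Lawrence, and Siegel that $\SO(d)$ has no such frame on clouds of $n\ge d$ points.

The criteria also give positive results. Every action whose invariants form a polynomial ring has a Lipschitz canonicalization. Spherical harmonic features can be continuously canonicalized exactly when their degrees sum to at most $2$ under $\SO(3)$, and to at most $3$ under $\OO(3)$.
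\end{abstract}

\section{Introduction}

This paper concerns two generic ways of building symmetry into a learning model: choosing one representative of each orbit (canonicalization), and choosing finitely many (frame averaging). We determine exactly when each can be done continuously. Throughout, $V$ is a finite-dimensional Euclidean space, $G$ is a closed subgroup of $\OO(V)$, and $\pi\colon V\to V/G$ is the orbit map. A compact group acting orthogonally is identified with its image in $\OO(V)$.

\paragraph{Canonicalization.}
A \emph{canonicalization} is a map $c\colon V\to V$ with
\[
c(v)\in Gv\qquad\text{and}\qquad c(gv)=c(v)\qquad\text{for all }v\in V,\ g\in G.
\]
For any model $f$, the composition $f\circ c$ is invariant and costs a single evaluation of $f$~\cite{Kaba}. It is continuous for all continuous $f$ precisely when $c$ is continuous. Continuity of $c$ also matters for generalization~\cite{Sverdlov}.

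Sorting is a continuous canonicalization for permutations of $\RR^n$. In contrast, Dym, Lawrence, and Siegel~\cite{DLS} proved that point clouds $X\in\RR^{d\times n}$ with $d\ge2$ have none under permutations if $n\ge2$, under $\SO(d)$ if $n\ge d$, and under $\OO(d)$ if $n>d$. Their method is to search for an invariant subset whose homotopy or homology groups give a contradiction. It leaves open which actions have a continuous canonicalization, and it does not produce one when no obstruction is found.

\paragraph{Frames.}
A \emph{frame}~\cite{Puny} assigns to each $v$ a set $F(v)\subseteq G$ with $F(gv)=gF(v)$, and replaces $f(v)$ by the average of $f(g^{-1}v)$ over $g\in F(v)$. The result depends only on the distribution $\nu_v$ of $g^{-1}v$. Continuity is preserved exactly when $v\mapsto\nu_v$ is weakly continuous. The set $F(v)$ must be infinite wherever the stabilizer of $v$ is infinite, so size is measured at generic inputs.

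\begin{definition}[Continuous finite frame]
A \emph{continuous finite frame} is a weakly continuous family $(\nu_v)_{v\in V}$ of probability measures, with $\nu_v$ supported on $Gv$ and $\nu_{gv}=\nu_v$, such that for some $L<\infty$ and a dense set of $v$, the measure $\nu_v$ is uniform on at most $L$ points.
\end{definition}

Finite groups always have one, by averaging over the whole group. It is shown in~\cite{DLS} that $\SO(2)$ has none on clouds of $n\ge2$ points, and it is conjectured there~\cite[Table~1]{DLS} that the same holds for $\SO(d)$ whenever $n\ge d\ge 2$.

\paragraph{Connection to list replicability.}
A frame answers each instance with a short list of valid outputs, as a list-replicable learner does. Blondal, Hatami, Hatami, Lalov, and Tretiak~\cite{BHHLT} bounded the $\ZZ_2$-index of a concept class by $2L-1$, where $L$ is the list size of such a learner. They attach a vector to every possible output and take a weighted sum over the list. This turns the list into a single continuous map, to which an obstruction of Borsuk--Ulam type applies. Our argument for frames also sums over the list. We prove that, once it is applied locally around every orbit, it detects every obstruction.

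\paragraph{Slices and walls.}
Let $G_v$ be the stabilizer of $v$, and let $N_v\subseteq V$ be the normal space to the orbit at $v$. Let $E_v$ be the orthogonal complement in $N_v$ of the vectors fixed by $G_v$. We call the action of $G_v$ on $E_v$ the \emph{slice} at $v$. It describes the ways in which a small perturbation can break the symmetry of $v$.

\begin{definition}[Walls and boundary]
A point $v$ is \emph{regular} (or principal) if $E_v=0$. It is a \emph{wall point} if $E_v\neq0$ and $G_v$ is transitive on the unit sphere of $E_v$. The \emph{boundary} $\cB\subseteq V$ is the closure of the set of wall points.
\end{definition}

Thus the symmetry of a wall point can be broken in essentially one way. When $G$ is finite, $\cB$ is the union of the mirrors of the reflections in $G$. For $\OO(d)$ acting on $\RR^{d\times d}$, the wall points are the matrices of rank $d-1$.

\subsection{Our results}

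\subsubsection{Walls characterize continuous canonicalization.}

\begin{theorem}[Canonicalization is decided by the boundary]\label{thm:canon}
For every closed subgroup $G\le\OO(V)$, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item There is a continuous canonicalization.
\item There is a Lipschitz canonicalization.
\item Every non-regular point lies in $\cB$.
\end{enumerate}
\end{theorem}

A canonicalization never decreases the distance between orbits, so the map in (b) is a bi-Lipschitz embedding of $V/G$ into $V$. The theorem can also be phrased in terms of forbidden slices.

\begin{corollary}[Free spheres are the only obstruction]\label{cor:forbidden}
There is no continuous canonicalization if and only if some nonzero slice acts freely and non-transitively on its unit sphere.
\end{corollary}

\subsubsection{Finite frames.}

\begin{theorem}[Finite frames are decided by the boundary]\label{thm:frame}
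A closed subgroup $G\le\OO(V)$ has a continuous finite frame if and only if every point whose orbit has less than maximal dimension lies in $\cB$. In that case there is one that is uniform on a finite set at every $v$, and that maps Lipschitz functions to Lipschitz functions.
\end{theorem}

This settles the conjecture of Dym, Lawrence, and Siegel. It also settles the case of $\OO(d)$, where their lower bound on the size of a frame was $2$.

\begin{corollary}[Rotations have no finite frames]\label{cor:clouds}
Let $d\ge2$. On $\RR^{d\times n}$, the group $\SO(d)$ has a continuous finite frame if and only if $n<d$, and $\OO(d)$ has one if and only if $n\le d$.
\end{corollary}

\subsubsection{Polynomial invariants and three-dimensional features.}

Condition (c) can often be read off from classical invariant theory.

\begin{theorem}[Independent invariants suffice]\label{thm:coregular}
If the ring of $G$-invariant polynomials on $V$ has algebraically independent generators, then there is a Lipschitz canonicalization.
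\end{theorem}

For example, let $\OO(d)$ act on pairs $(u,A)$ consisting of a vector and a symmetric matrix, such as a mean and a covariance. The invariants are generated by the $2d$ independent polynomials $\operatorname{tr}A^j$ and $u^\top A^{j-1}u$, for $1\le j\le d$. These pairs therefore have a Lipschitz canonical form, although aligning them with the eigenvectors of $A$ is discontinuous.

Let $\cH_\ell$ be the space of homogeneous harmonic polynomials of degree $\ell$ on $\RR^3$. Direct sums of these are the usual feature spaces of rotation-equivariant networks.

\begin{corollary}[Spherical harmonic features]\label{cor:harmonic}
Let $V=\cH_{\ell_1}\oplus\dots\oplus\cH_{\ell_k}$ and $s=\ell_1+\dots+\ell_k$. Under $\SO(3)$ there is a Lipschitz canonicalization if $s\le2$, and no continuous finite frame if $s\ge3$. Under $\OO(3)$ there is a Lipschitz canonicalization if $s\le3$, and no continuous finite frame if $s\ge4$.
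\end{corollary}

\subsection{Technical overview of Theorems~\ref{thm:canon} and~\ref{thm:frame}}

\paragraph{Summing over the list.}
Let the circle act on $\CC^k$ by scalars. Given a continuous canonicalization, write each unit vector as $x=\varphi(x)c(x)$. Then $\varphi\colon\bS^{2k-1}\to\bS^1$ is antipodal, so $k=1$ by the Borsuk--Ulam theorem. A list of $M$ representatives gives $M$ phases, none of which need be continuous by itself. We merge them into one value, their product, which resembles the sum in~\cite{BHHLT}. The product is continuous and winds $M$ times along each orbit. This is impossible for $k\ge2$, since orbits can then be contracted in the sphere.

In~\cite{BHHLT} the weights are real, the sum is taken in a vector space, and the dimension of the target grows with the list. For a frame the weights can be made integers. We may therefore sum in any topological abelian group, and the obstruction does not weaken as the list grows. An Eilenberg--MacLane space in place of the circle handles every slice of an infinite group without walls.

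\paragraph{Pushing off the boundary.}
Under condition (c), the regular orbits form a contractible manifold, and so they have a smooth choice of representatives. This choice need not have a limit at $\cB$. We cover the non-regular orbits on the unit sphere by finitely many neighborhoods. In each, a map that is cut off near the edge pushes all orbits into the regular part. By induction the slices have Lipschitz canonicalizations, and these let us undo each push on the level of representatives. To canonicalize an orbit, we apply all the pushes, choose the smooth representative, and undo the pushes in reverse order.

\paragraph{Removing finite ambiguity.}
Under the weaker condition of Theorem~\ref{thm:frame}, and after a standard reduction, we show that a normal subgroup of finite index satisfies (c). We canonicalize for that subgroup and average over its cosets.

\subsection{Related work}

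\paragraph{Canonicalization and frames.}
The closest work is~\cite{DLS}, which builds on the discontinuity observed for sets in~\cite{FSPool}. It also constructs \emph{weighted} frames, whose weights vary with the input and which escape Corollary~\ref{cor:clouds}. These are related to analog and distributional sectional category~\cite{KW,DJ}, and to the Schwarz genus~\cite[Appendix~A]{Genus}. We do not study their size here.

\paragraph{Known canonical forms.}
Reflection groups, and more generally polar representations of connected groups~\cite{Dadok}, are canonicalized by moving into a Weyl chamber. For $\OO(d)$ acting on $\RR^{d\times d}$, the map $X\mapsto(X^\top X)^{1/2}$ is Lipschitz~\cite{AY}. Theorem~\ref{thm:canon} accounts for both families.

\paragraph{Orbit spaces with boundary.}
The importance of the boundary of an orbit space is well established in Riemannian geometry~\cite{Wilking,GL}. It is known there that the quotient of a sphere is contractible when it has boundary, and carries a fundamental class modulo $2$ when it does not. Lemma~\ref{lem:flow} is a version of the Sharafutdinov retraction; see~\cite{Petrunin}. The covering argument in Section~\ref{sec:frames} adapts ideas on orbifold fundamental groups from~\cite{Lytchak,GL}. Summing a cohomology class over a multivalued map is the classical transfer~\cite{Smith}, and symmetric products are used for related lower bounds in~\cite{DJ}. We are not aware of an earlier characterization of the representations whose orbit map has a continuous section.

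\subsection{Concluding remarks and open problems}

\paragraph{Is the criterion algebraic?}
For finite groups, condition (c) describes the reflection groups. By Chevalley's theorem, the converse of Theorem~\ref{thm:coregular} then holds. It also holds for the actions in Corollaries~\ref{cor:clouds} and~\ref{cor:harmonic}.

\begin{problem}
Does a continuous canonicalization force the invariants to form a polynomial ring?
\end{problem}

\paragraph{Quantitative bounds.}
Our construction proves existence. It gives neither an efficient algorithm nor a useful bound on the Lipschitz constant.

\begin{problem}
Can the Lipschitz constant in Theorem~\ref{thm:canon} be bounded by a polynomial in $\dim V$?
\end{problem}

\section{Preliminaries}

We recall the facts about compact group actions and their orbit spaces that the proofs use. We write $G^\circ$ for the identity component of $G$, $S(V)$ for the unit sphere, and $\|\cdot\|$ for the operator norm. The orbit space carries the metric $d(\pi x,\pi y)=\min_{g}|gx-y|$. Continuous (Lipschitz) canonicalizations correspond to continuous (Lipschitz) sections of $\pi$. The symbols $\lesssim$ and $\asymp$ hide positive constants that do not depend on the points or group elements being compared.

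\subsection{Tubes and orbit types}

The next two facts are standard; see~\cite[Chapters~IV and~VI]{Bredon}, and~\cite{Illman} for the triangulation.

\begin{fact}[Slice theorem]\label{fact:slice}
Let $K=G_v$. For small $r>0$, the map $[g,n]\mapsto g(v+n)$ is an equivariant diffeomorphism from $G\times_K\{n\in N_v:|n|<r\}$ onto an open neighborhood of $Gv$, called a \emph{tube}.
\end{fact}

Consequently, $\rho(g(v+n))=gv$ is an equivariant retraction of the tube onto the orbit. Moreover, $G_{v+n}=K_n$, and the slice of $G$ at $v+n$ is the slice of $(K,E_v)$ at the $E_v$-component of $n$. Slices do not change under positive scaling, so
\begin{equation}\label{eq:local}
v\in\cB\quad\Longleftrightarrow\quad\text{the slice at $v$ has a wall point.}
\end{equation}

\begin{fact}[Orbit types]\label{fact:types}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item The set $V_\reg$ of regular points is open and dense, and $V_\reg\to V_\reg/G$ is a smooth fiber bundle. Regular orbits have maximal dimension. Their stabilizers are all conjugate to one group, the \emph{principal stabilizer}.
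\item There are finitely many conjugacy classes of stabilizers. Near $v$, the points whose stabilizer is conjugate to $G_v$ form a submanifold of codimension $\dim E_v$. Its image in $V/G$ has codimension $\dim(E_v/G_v)$, which is $1$ exactly at wall points.
\item The space $S(V)/G$ has a finite triangulation in which the conjugacy class of the stabilizer is constant on each open simplex.
\end{enumerate}
\end{fact}

In particular, $Gv$ has maximal dimension if and only if $G_v$ acts on $E_v$ through a finite group. If the principal stabilizer of $G$ is trivial, then so is that of $G_v$ on $E_v$.

We also need a metric form of the slice theorem on the sphere. For a unit vector $v$, put $K=G_v$, $N=N_v\cap v^\perp$, and $\psi(n)=(v+n)/|v+n|$. There is $r\in(0,1]$ such that, for $g\in G$ and $n,n'\in N$ of norm at most $r$,
\begin{equation}\label{eq:tube}
|g\psi(n)-\psi(n')|\;\asymp\;\min_{k\in K}\bigl(\|g-k\|+|kn-n'|\bigr).
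\end{equation}
Indeed, the right side is the quotient distance between $[g,n]$ and $[1,n']$ in $G\times_KN$, and a smooth embedding of a compact manifold with boundary is bi-Lipschitz. Minimizing over $g$ shows that $\psi$ identifies the closed $r$-ball of $N/K$ with a neighborhood of $\pi v$ in $S(V)/G$, by a bi-Lipschitz map.

Finally, we use general position. Suppose that a closed subset of a manifold lies in a finite union of submanifolds of codimension at least $j$. Removing it preserves connectedness if $j\ge2$, and simple connectedness if $j\ge3$.

\subsection{The geometry of the orbit space}

\begin{fact}[Reduction; see~\cite{GS,GL}]\label{fact:reduction}
Let $H$ be a principal stabilizer and $V^H$ its fixed subspace. Let $\bar G$ be the quotient by $H$ of the normalizer of $H$ in $G$. Then $\bar G$ acts on $V^H$ with trivial principal stabilizer, and the inclusion $V^H\subseteq V$ induces an isometry of $V^H/\bar G$ onto $V/G$.
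\end{fact}

\begin{fact}[Concavity of the distance to the boundary]\label{fact:concave}
The space $V/G$ is an Alexandrov space of nonnegative curvature, and its Alexandrov boundary is $\cB/G$; see~\cite{GL}. In particular, $\cB/G$ is determined by the metric. If $\cB\ne\varnothing$, then by a theorem of Perelman~\cite[Theorem~3.3.1]{Petrunin}, the distance to $\cB/G$ is concave along shortest paths.
\end{fact}

\begin{fact}[Gradient flow of a distance function; {\cite[Sections~1--2]{Petrunin}}]\label{fact:gradient}
Let $A\subseteq V$ be closed and nonempty, and let $\delta=\dist(\cdot,A)$. At each $x\notin A$, the function $\delta$ has one-sided directional derivatives $\mathrm d_x\delta$, and there is a unique vector $\nabla\delta(x)$ with
\[
\mathrm d_x\delta(w)\le\inp{\nabla\delta(x)}{w}\ \text{ for all }w,\qquad \mathrm d_x\delta(\nabla\delta(x))=|\nabla\delta(x)|^2.
\]
Its norm is at most $1$. There is a unique continuous semiflow $(\Phi_t)_{t\ge0}$ on $V\setminus A$ whose trajectories are Lipschitz and have right derivative $\nabla\delta$.
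\end{fact}

\section{From lists to obstructions}\label{sec:necessity}

Here we prove that the conditions in Theorems~\ref{thm:canon} and~\ref{thm:frame} are necessary. An \emph{$M$-section} is a continuous $G$-invariant map $\sigma$ from $V$ to the space $V^M/S_M$ of multisets of size $M\ge1$, such that all entries of $\sigma(v)$ lie in $Gv$. A $1$-section is a continuous canonicalization.

\subsection{Passing to slices}

\begin{lemma}\label{lem:multisection}
A continuous finite frame gives an $M$-section for some $M$.
\end{lemma}

\begin{proof}
Let $M=L!$. For a dense set of $v$, the measure $\nu_v$ is the empirical measure of a unique multiset $\sigma(v)$ of size $M$. Suppose that such points $v_j$ converge to $v$. The multisets $\sigma(v_j)$ are bounded, and by weak continuity each of their limit points has empirical measure $\nu_v$. This defines $\sigma(v)$ for every $v$. The same argument, applied to arbitrary sequences, shows that $\sigma$ is continuous.
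\end{proof}

\begin{lemma}\label{lem:heredity}
If $G$ has an $M$-section, then so does every slice.
\end{lemma}

\begin{proof}
Let $K=G_v$, and let $z_1,\dots,z_k$ be the distinct entries of $\sigma(v)$. On a neighborhood of $z_i$ in $Gv$, choose a continuous map $\gamma_i$ into $G$ with $\gamma_i(z)v=z$. On disjoint small neighborhoods of the $z_i$ in $V$, define
\[
\tau(x)=\gamma_i(\rho(x))^{-1}x-v.
\]
For small $n\in E_v$, every entry $x=g(v+n)$ of $\sigma(v+n)$ lies in one of these neighborhoods. Since $\rho(x)=gv$, the element $\gamma_i(\rho(x))^{-1}g$ belongs to $K$, and so $\tau(x)\in Kn$. Hence $n\mapsto\tau(\sigma(v+n))$ is an $M$-section for $K$ near $0$. Restrict it to a small sphere and extend it by scaling.
\end{proof}

\subsection{Actions without walls}

\begin{theorem}\label{thm:nowalls}
Let $K\le\OO(E)$ be a closed subgroup that has no wall points and has an $M$-section $\sigma$. Then $K$ is finite, and $|K|$ divides $M$.
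\end{theorem}

\begin{proof}
We first split the list among the components of the orbit.

\begin{claim}\label{clm:split}
If regular orbits have $q$ components, then $q$ divides $M$, and $K^\circ$ has an $(M/q)$-section.
\end{claim}

\begin{proof}
A point with a one-dimensional slice is a wall point. Hence the non-regular points have codimension at least $2$, and $E_\reg$ meets every open ball in a connected set.

For regular $x$, let $\sigma^\circ(x)$ consist of the entries of $\sigma(x)$ that lie in $K^\circ x$. A tube around $x$ is the product of $Kx$ and a ball, so each component of the tube meets each nearby orbit in a single $K^\circ$-orbit. Therefore $\sigma^\circ$ has locally constant size and is continuous on $E_\reg$. By connectedness its size is constant. Adding over the components of one orbit shows that this size is $M/q$.

Now fix any $x_0$. For regular $x$ in a small ball around $x_0$, the multiset $\sigma^\circ(x)$ is close to one of the finitely many sub-multisets of $\sigma(x_0)$ of size $M/q$. The regular points of the ball form a connected set, so it is close to the same one throughout. Thus $\sigma^\circ$ has a limit at every point, and its continuous extension is the required section.
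\end{proof}

If $K$ is finite, then $q=|K|$ and we are done. Suppose that $K^\circ$ is nontrivial, and put $S=S(E)$, $Y=S/K^\circ$, and $m=\dim Y$. Regular orbits have positive dimension, so $m<\dim S$. Also $m\ge1$, since otherwise $K$ is transitive on $S$ and $0$ is a wall point.

\begin{claim}\label{clm:class}
The group $H^m(Y;\ZZ)$ has an element of infinite order.
\end{claim}

\begin{proof}
Let $S'\subseteq S$ be the open set of points whose orbits have maximal dimension. At $x\in S\setminus S'$, the identity component of $K_x$ acts nontrivially on $E_x$. If $\dim E_x\le2$, it acts as $\SO(2)$, and $x$ is a wall point. So $S\setminus S'$ has codimension at least $3$. As $\dim S\ge2$, the set $S'$ is simply connected. The normal spaces to the orbits in $S$ therefore form an orientable bundle over $S'$, and the connected group $K^\circ$ preserves its orientation. This orients the manifold of $K^\circ$-regular orbits in $Y$.

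Every $K$-regular point is $K^\circ$-regular. Since there are no walls, the other points of $S$ have an image of dimension at most $m-2$ in $S/K$. The same holds in $Y$, because $S/K$ is the quotient of $Y$ by a finite group. Triangulate $Y$ as in Fact~\ref{fact:types}. All open simplices of dimension $m$ or $m-1$ lie in the oriented manifold, so the sum of the oriented $m$-simplices is a nonzero cycle. Thus $H_m(Y;\ZZ)$ has positive rank, and so does $H^m(Y;\ZZ)$.
\end{proof}

Let $\alpha$ be such an element. Represent it by a map $f\colon Y\to A$, where $A$ is a topological abelian group that is an Eilenberg--MacLane space of type $(\ZZ,m)$. Since $0<m<\dim S$, we have $H^m(S;\ZZ)=0$. Hence there is a homotopy $f_t\colon S\to A$ from the pullback of $f$ to a constant. Summing it over the list gives
\[
Y\ni y\longmapsto\sum_{x\in\sigma^\circ(y)}f_t(x),
\]
which is continuous in $(y,t)$ because $A$ is abelian. This is a homotopy from $(M/q)f$ to a constant. So $(M/q)\alpha=0$, a contradiction.
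\end{proof}

\begin{proof}[Proof of necessity in Theorems~\ref{thm:canon} and~\ref{thm:frame}]
Let $v\notin\cB$. By~\eqref{eq:local}, the slice at $v$ has no wall points. Given a continuous finite frame, Lemmas~\ref{lem:multisection} and~\ref{lem:heredity} and Theorem~\ref{thm:nowalls} show that $G_v$ acts on $E_v$ through a finite group. So $Gv$ has maximal dimension. Given a continuous canonicalization, we have $M=1$, and that group is trivial. Then $E_v=0$, and $v$ is regular.
\end{proof}

\section{Constructing Lipschitz canonicalizations}\label{sec:canon}

Since (b) trivially implies (a), it remains to prove that (c) implies (b) in Theorem~\ref{thm:canon}. We need a flow that leaves the boundary at a definite rate, and an estimate of how far group elements move points away from the non-regular set.

\subsection{A flow away from the boundary}

\begin{lemma}\label{lem:flow}
Suppose that $\cB\ne\varnothing$. Put $\Omega=V\setminus\cB$ and $\delta=\dist(\cdot,\cB)$, and regard $\delta$ also as a function on $V/G$.
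\begin{enumerate}[label=\textup{(\roman*)}]
\item There are $a>0$ and maps $\bar\Phi_t\colon V/G\to V/G$ for $t\ge0$, with $\bar\Phi_0=\mathrm{id}$, such that $\bar\Phi_t(y)$ is $1$-Lipschitz in each of $t$ and $y$, and $\delta(\bar\Phi_t y)\ge a^2t$.
\item The space $\Omega/G$ is contractible.
\item For some $q\in\Omega$, there is a continuous equivariant map $\Omega\to Gq$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $\cB$ is a closed invariant cone that misses $V_\reg$. So $\Omega$ is dense, and $a=\max_{S(V)}\delta$ is positive. Let $\Phi_t$ be the semiflow of Fact~\ref{fact:gradient} on $\Omega$. It is equivariant by uniqueness.

Suppose that $x,x'\in\Omega$ and $|x-x'|=d(\pi x,\pi x')$. The segment between them projects to a shortest path, so Facts~\ref{fact:concave} and~\ref{fact:gradient} give
\begin{equation}\label{eq:supergradient}
\inp{\nabla\delta(x)}{x'-x}\ge\delta(x')-\delta(x).
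\end{equation}
Take $x'$ in an orbit with $|x'|=R$ and $\delta(x')=aR$, and let $R\to\infty$. This yields $|\nabla\delta(x)|\ge a$. Along a trajectory $\delta$ has right derivative $|\nabla\delta|^2$, and hence $\delta(\Phi_tx)\ge a^2t$.

Adding~\eqref{eq:supergradient} to the same inequality with $x$ and $x'$ exchanged gives
\[
\inp{\nabla\delta(x)-\nabla\delta(x')}{x-x'}\le0.
\]
Consider two trajectories. At any given time, translate one by an element of $G$ so that the two points realize the distance between their orbits. The last inequality shows that the squared distance between the orbits has nonpositive upper right derivative at that time. This distance is therefore nonincreasing. So $\Phi_t$ induces a $1$-Lipschitz map of $\Omega/G$, which extends by density to a map $\bar\Phi_t$ of $V/G$. Trajectories have speed at most $1$, and (i) follows.

For (ii), the maps $\bar\Phi_t$ deform the identity of $\Omega/G$ to $\bar\Phi_1$. The maps $y\mapsto\bar\Phi_1(sy)$, for $s$ going from $1$ to $0$, then deform it to a constant. All of these take values in $\Omega/G$.

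For (iii), choose $q$ with $\pi q=\bar\Phi_1(0)$. For $x\in\Omega$, the point $\Phi_1(sx/|x|)$ is within distance $s$ of $Gq$. Fix $s>0$ small, and compose this map with the retraction of a tube onto $Gq$.
\end{proof}

\subsection{A displacement inequality}

\begin{lemma}\label{lem:displacement}
Let $G\ne\{1\}$ have trivial principal stabilizer, and let $Z=V\setminus V_\reg$. Then
\[
\|g-1\|\,\dist(x,Z)\lesssim|gx-x|\qquad\text{for all }g\in G,\ x\in V.
\]
\end{lemma}

\begin{proof}
We use induction on $\dim V$. By scaling we may assume $|x|=1$, so $\dist(x,Z)\le1$. Finitely many tubes as in~\eqref{eq:tube} cover the sphere. After translating $x$ and conjugating $g$, we may assume that $x=\psi(n)$ for one of them, with $|n|\le r$. By~\eqref{eq:tube}, some $k\in K$ satisfies
\[
\|g-k\|+|kn-n|\lesssim|gx-x|.
\]
If $K$ is trivial, we are done. Otherwise, let $Z_N$ be the set of points of $N$ with nontrivial stabilizer in $K$. For $n'\in Z_N$, the point $(v+n')/|v+n|$ lies in $Z$. Hence $\dist(x,Z)\le\dist(n,Z_N)\le1$. The induction hypothesis for $(K,N)$ now gives
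\[
\|g-1\|\dist(x,Z)\le\|g-k\|+\|k-1\|\dist(n,Z_N)\lesssim\|g-k\|+|kn-n|.\qedhere
\]
\end{proof}

\subsection{Gluing the local constructions}

\begin{proof}[Proof that \textup{(c)} implies \textup{(b)} in Theorem~\ref{thm:canon}]
We may assume that the principal stabilizer is trivial. Indeed, in Fact~\ref{fact:reduction}, a $G$-regular point of $V^H$ has stabilizer $H$, and so it is $\bar G$-regular. The isometry of the orbit spaces preserves the boundary, so $\bar G$ satisfies (c). A Lipschitz section $V^H/\bar G\to V^H$ is also a Lipschitz section $V/G\to V$.

We use induction on $\dim V$. If $G$ is trivial, take the identity. Otherwise $\cB=V\setminus V_\reg$ contains $0$. Put $S=S(V)$ and $Y=S/G$. A \emph{lift} of a map $f\colon Y\to Y$ is a map $s\colon Y\to S$ with $\pi\circ s=f$. It suffices to find a Lipschitz lift of the identity, since its extension by scaling is again Lipschitz.

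Call a Lipschitz map $h\colon Y\to Y$ \emph{reversible} if, for every Lipschitz $f\colon Y\to Y$ such that $h\circ f$ has a Lipschitz lift, $f$ has a Lipschitz lift too. Compositions of reversible maps are reversible.

\begin{claim}\label{clm:push}
Every non-regular orbit in $Y$ has an open neighborhood $U'$ for which there is a reversible map that sends $U'$ into the regular orbits and is the identity outside $U'$.
\end{claim}

\begin{proof}
Let the orbit be $\pi v$, and take $K,N,\psi,r$ as in~\eqref{eq:tube}. The group $K$ is nontrivial and acts on $N$ with trivial principal stabilizer. By Fact~\ref{fact:slice} and~\eqref{eq:local}, this action satisfies (c), so its boundary is its non-regular set $Z_N$. Since $\dim N<\dim V$, there is a Lipschitz section $c\colon N/K\to N$. Let $\bar\Phi_t$ be the maps that Lemma~\ref{lem:flow} gives for $(K,N)$.

Identify the closed $r$-ball of $N/K$ with a neighborhood $U$ of $\pi v$, and let $U'$ be the open ball of radius $r/3$. Define
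\[
\lambda(z)=\max\{0,\,r/3-|z|\},\qquad h(z)=\bar\Phi_{\lambda(z)}(z)\qquad\text{for }z\in U,
\]
and let $h$ be the identity outside $U$. Since $|h(z)|\le|z|+\lambda(z)$, the map $h$ sends $U$ into $U$. It is Lipschitz on $U$ and is the identity outside $U'$. It is therefore Lipschitz on $Y$, because $U'$ is at positive distance from $Y\setminus U$. For $z\in U$, Lemma~\ref{lem:flow} gives
\begin{equation}\label{eq:depth}
|c(z)-c(h(z))|\lesssim\lambda(z)\lesssim\dist\bigl(c(h(z)),Z_N\bigr).
\end{equation}
In particular, $h(U')$ consists of regular orbits.

Let $f$ be Lipschitz, and let $s'$ be a Lipschitz lift of $h\circ f$. If $f(y)\notin U$, put $s(y)=s'(y)$. If $z=f(y)\in U$, choose $g\in G$ with $s'(y)=g\psi(c(h(z)))$, and put
\[
s(y)=g\psi(c(z)).
\]
For $z\in U'$ the element $g$ is unique, as $h(z)$ is regular. For $z\notin U'$ we get $s(y)=s'(y)$ for every choice of $g$. So $s$ is a well-defined lift of $f$, and it agrees with $s'$ outside $f^{-1}(U')$. The set $f^{-1}(U')$ is at positive distance from the complement of $f^{-1}(U)$, and $s$ is bounded. It remains to show that $s$ is Lipschitz on $f^{-1}(U)$.

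Take $y_1,y_2\in f^{-1}(U)$ at distance $D$, with associated $z_i$ and $g_i$. Put $n_i=c(z_i)$, $n_i'=c(h(z_i))$, and $g=g_2^{-1}g_1$. Both $|n_1-n_2|$ and $|n_1'-n_2'|$ are $\lesssim D$. Since $s'$ is Lipschitz,~\eqref{eq:tube} provides $k\in K$ with
\[
\|g-k\|+|kn_1'-n_2'|\lesssim D.
\]
Hence $|kn_1'-n_1'|\lesssim D$. By~\eqref{eq:depth} and Lemma~\ref{lem:displacement},
\begin{align*}
|kn_1-n_1|&\le|kn_1'-n_1'|+\|k-1\|\,|n_1-n_1'|\\
&\lesssim|kn_1'-n_1'|+\|k-1\|\dist(n_1',Z_N)\;\lesssim\;D.
\end{align*}
Thus $\|g-k\|+|kn_1-n_2|\lesssim D$, and~\eqref{eq:tube} gives $|s(y_1)-s(y_2)|\lesssim D$.
\end{proof}

The non-regular orbits form a compact subset of $Y$. Cover it by neighborhoods $U'_1,\dots,U'_p$ from the claim, with maps $h_1,\dots,h_p$, and let $h=h_p\circ\dots\circ h_1$. Each $h_i$ sends regular orbits to regular orbits. A non-regular orbit stays fixed until the first $i$ for which it lies in $U_i'$, and then it becomes regular. So $h(Y)$ is a compact subset of $V_\reg/G$.

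By Lemma~\ref{lem:flow}(ii), the manifold $V_\reg/G$ is contractible. The bundle $V_\reg\to V_\reg/G$ therefore has a smooth section, which is Lipschitz on compact sets. Composing it with $h$ gives a Lipschitz lift of $h$. Since $h$ is reversible, the identity has a Lipschitz lift.
\end{proof}

\section{Constructing finite frames}\label{sec:frames}

The following lemma shows that the finite stabilizers outside $\cB$ disappear in a suitable subgroup of finite index.

\begin{lemma}\label{lem:subgroup}
Let $G$ have trivial principal stabilizer, and suppose that $\cB\ne\varnothing$ and that all points of $\Omega=V\setminus\cB$ have finite stabilizers. If $G$ is generated by $G^\circ$ and the stabilizers of wall points, then $G$ acts freely on $\Omega$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:flow}(iii) gives an equivariant map $f\colon\Omega\to G/\Gamma$ with $\Gamma$ finite. The space
\[
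P=\{(x,g)\in\Omega\times G: f(x)=g\Gamma\}
\]
is a principal $\Gamma$-bundle over $\Omega$. The diagonal action of $G$ on $P$ is free and commutes with $\Gamma$. It suffices to find a $G$-equivariant section of $P$. We do so by extending $P$ to a simply connected base.

Let $\cB_2=\{v\in\cB:\dim E_v\le2\}$ and $V_1=\Omega\cup\cB_2$. By Fact~\ref{fact:slice}, points near $v$ have slices of dimension at most $\dim E_v$. So $V_1$ is open. Its complement has codimension at least $3$, and hence $V_1$ is simply connected.

For $v\in\cB_2$, the slice has a wall point and a trivial principal stabilizer. It is therefore $\{\pm1\}$ on a line, $\SO(2)$ on a plane, or a finite dihedral group on a plane. In each case the action is free off the boundary, with an open ray or an open sector as its quotient. Thus, for every small tube $T\subseteq V_1$ around $v$, the group $G$ acts freely on $T\cap\Omega$, and $(T\cap\Omega)/G$ is contractible. Over $T\cap\Omega$, the bundle $P$ is pulled back from this quotient, and so it has a $G$-equivariant section.

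Over $T\cap T'\cap\Omega$, the sections for two such tubes differ by a $G$-invariant locally constant map into $\Gamma$. This map extends uniquely to a locally constant map on $T\cap T'$. Indeed, $\Omega$ is dense, and each point of $T\cap T'\cap\cB$ has a small tube $T''$ with $(T''\cap\Omega)/G$ connected. We may therefore glue the bundles $T\times\Gamma$, with $G$ acting on the first factor only, to $P$. The result is a $G$-equivariant principal $\Gamma$-bundle $P_1$ over $V_1$, in which the stabilizer of each point of $\cB_2$ fixes the fiber over that point pointwise.

As $V_1$ is simply connected, each component of $P_1$ is the image of a section. The group $G^\circ$ preserves every component. The stabilizer of a wall point $v$ acts simply transitively on $S(E_v)$. If $\dim E_v\ge2$, it is connected and lies in $G^\circ$. If $\dim E_v=1$, then $v\in\cB_2$, so the stabilizer fixes a point of every component. Hence all generators of $G$ preserve every component. Any component, restricted to $\Omega$, gives an equivariant section of $P$.
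\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:frame}]
We may again assume that the principal stabilizer is trivial. Indeed, if $v\in V^H$ has a $G$-orbit of maximal dimension, then $\dim G_v=\dim H$, and its stabilizer in $\bar G$ is finite. So the hypothesis passes to $\bar G$. A frame for $\bar G$ gives one for $G$, with the same properties, through the isometry of Fact~\ref{fact:reduction}.

If $\cB=\varnothing$, then the orbit of $0$ has maximal dimension. So $G$ is finite, and we average over $G$. Otherwise, let $G'$ be generated by $G^\circ$ and the stabilizers of wall points. This is a closed normal subgroup of finite index. Every wall point of $G$ is a wall point of $G'$, with the same stabilizer. Hence $G'$ satisfies the hypotheses of Lemma~\ref{lem:subgroup}, and therefore condition (c). Let $c$ be a Lipschitz canonicalization for $G'$, and define $\nu_v$ by
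\[
\int f\,\mathrm d\nu_v=\frac1{[G:G']}\sum_{gG'\in G/G'}f(c(gv)).
\]
This expression is $G$-invariant, and it is continuous or Lipschitz whenever $f$ is. The group $G/G'$ permutes the $G'$-orbits in $Gv$ transitively. So $\nu_v$ is uniform on a set containing one point from each of them.
\end{proof}

\section{Applying the criteria}

\subsection{Forbidden slices and point clouds}

\begin{proof}[Proof of Corollary~\ref{cor:forbidden}]
A nonzero slice that is free and non-transitive on its sphere has no wall points. By~\eqref{eq:local}, it violates (c).

Conversely, among the non-regular points $v\notin\cB$, choose one with $\dim E_v$ minimal. For small nonzero $n\in E_v$, the point $v+n$ lies outside $\cB$ and has a smaller slice, so it is regular. Hence all stabilizers of the slice action on $S(E_v)$ are conjugate. The action is not transitive, as $v\notin\cB$. By a theorem of Borel~\cite[Section~IV.6]{Bredon}, a faithful smooth action of a compact Lie group on a sphere with all stabilizers conjugate is transitive or free.
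\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clouds}]
In the positive cases, the matrix $(X^\top X)^{1/2}$, padded with zero rows, is a continuous canonical form of $X$.

In the other cases, let $X$ have rank $d-2$. Let $C\cong\RR^2$ be the orthogonal complement of its column space, and let $R\subseteq\RR^n$ be its row space. The stabilizer of $X$ is $\SO(C)$ or $\OO(C)$. The orthogonal complement of its fixed vectors is $C\otimes\RR^n$, and the part of this space tangent to the orbit is $C\otimes R$. So the slice is $\SO(2)$ or $\OO(2)$ acting on $\RR^{2\times k}$, where $k=n-d+2$.

For $\SO(2)$ we have $k\ge2$, and the action on the sphere is free and non-transitive. For $\OO(2)$ we have $k\ge3$, and the action is again non-transitive. Its nonzero non-regular points have rank one, and their slice is $\{\pm1\}$ acting on $\RR^{k-1}$. Neither action has a wall point. Thus $X\notin\cB$, although its orbit has less than maximal dimension, and Theorem~\ref{thm:frame} applies.
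\end{proof}

\subsection{Polynomial invariants}

Let $p=(p_1,\dots,p_m)$ be generators of the ring of invariants. We use the standard fact that $p$ induces a homeomorphism from $V/G$ onto a closed semialgebraic subset of $\RR^m$, under which the orbit types correspond to semialgebraic sets. We also use the theorem of Schwarz~\cite{Schwarz} that every smooth invariant function on $V$ equals $F\circ p$ for some smooth $F$.

\begin{proof}[Proof of Theorem~\ref{thm:coregular}]
If the $p_i$ are algebraically independent, then $m=\dim V/G$. Suppose that $v\notin\cB$ is non-regular, and let $D\subseteq\RR^m$ be an open ball around $p(v)$ that misses $p(\cB)$. Let $Z$ be the image under $p$ of the non-regular points. By Fact~\ref{fact:types}, $Z\cap D$ has dimension at most $m-2$, so $D\setminus Z$ is connected and dense in $D$. The set $p(V)\cap(D\setminus Z)$ is nonempty and closed in $D\setminus Z$, and it is open by invariance of domain. Since $p(V)$ is closed, it follows that $D\subseteq p(V)$.

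Using a tube and a cutoff function, choose a smooth invariant $\varphi\ge0$ with $\varphi(v+n)=|n|^2$ for small $n\in E_v$. Write $\varphi=F\circ p$. Then $F\ge0$ on $D$ and $F(p(v))=0$, so $F(y)=O(|y-p(v)|^2)$. The gradient of each $p_i$ at $v$ is fixed by $G_v$, and so it is orthogonal to $E_v$. Hence $p(v+n)-p(v)=O(|n|^2)$ for $n\in E_v$. Together these give $|n|^2=O(|n|^4)$ on $E_v\ne0$, which is false. So (c) holds, and Theorem~\ref{thm:canon} applies.
\end{proof}

\subsection{Spherical harmonic features}

\begin{proof}[Proof of Corollary~\ref{cor:harmonic}]
Summands $\cH_0$ play no role. Regard $\cH_1$ as vectors $u$ and $\cH_2$ as traceless symmetric matrices $A$. In the positive cases, the following are classical independent generators of the invariants, so Theorem~\ref{thm:coregular} applies.
\begin{itemize}
\item For at most two vectors under $\SO(3)$, or at most three under $\OO(3)$: their inner products.
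\item For $\cH_2$ under either group: $\operatorname{tr}A^2$ and $\operatorname{tr}A^3$.
\item For $\cH_1\oplus\cH_2$ under $\OO(3)$: these two traces, and $u^\top A^ju$ for $j=0,1,2$.
\item For $\cH_3$ under $\OO(3)$: four invariants, of degrees $2$, $4$, $6$, and $10$~\cite{SmithBao}. They are independent because $\dim V/G\ge7-3=4$.
\end{itemize}

In the negative cases we show that there are no wall points, so that the origin violates the condition of Theorem~\ref{thm:frame}. If all $\ell_i$ are even, $\OO(3)$ acts through $\SO(3)$. For $\OO(3)$ we may thus assume that some $\ell_i$ is odd.

Let $\kappa(g)$ be the codimension of the fixed space of $g$ in $V$. For a rotation $g\ne1$ and $s\ge3$,
\[
\kappa(g)=2\sum_i\bigl|\{1\le j\le\ell_i:g^j\ne1\}\bigr|\ge2\sum_i\lceil\ell_i/2\rceil\ge4.
\]
In the case of $\OO(3)$, a reflection has $\kappa(g)=s\ge4$, and $\kappa(-I)\ge3$. Any other element $g$ of determinant $-1$ squares to a nontrivial rotation, so $\kappa(g)\ge\kappa(g^2)\ge4$.

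Let $1\ne g\in G_v$. The tangent space to $Gv$ is a quotient of the Lie algebra of $\SO(3)$, on which $g$ acts as a rotation and $-I$ acts trivially. So this tangent space contributes at most $2$ to $\kappa(g)$, and nothing if $g=-I$. The fixed space of $g$ in $N_v$ therefore has codimension at least $2$. Consequently, the principal stabilizer is trivial, and no slice is one-dimensional.

The stabilizer of a wall point would then act simply transitively on a sphere of positive dimension. The only subgroups of $\OO(3)$ homeomorphic to such a sphere are circles. But if $G_v$ is a circle, then $\dim E_v=2s-2\ge4$, and the action on $S(E_v)$ is not transitive.
\end{proof}

\end{document}
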